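\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Dn}{\mathscr{D}_n}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Iso}{\mathrm{Isolate}}

\title{\textbf{Shadow Selection: Near-Optimal Structural Stability for Rule Models with Tame Cuts}}
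\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short list of rules is convincing only if a second sample leads to nearly the same list. The SIRUS algorithm achieves this asymptotically by restricting its cuts to a fixed grid of marginal quantiles. We show that neither a fixed grid nor axis-parallel cuts are needed. We consider models made of $L$ cuts, each of which reads $s$ variables and belongs to a tame family, that is, a family definable in an o-minimal structure. This covers oblique and polynomial rules and trees, and ReLU or sigmoid network classifiers of fixed architecture. We construct a learner that returns such a model with expected excess risk $\varepsilon+\tilde O(n^{-1/2})$ under every distribution. If $b$ of the $n$ observations are redrawn and the random seed is kept, the expected change of the model, measured cut by cut, is $\tilde O(\sqrt b/(\varepsilon n))$. For the misclassification loss, this rate is optimal up to the hidden factors. These consist of a constant depending on the family, and a power, of order $s$, of $L\log n$ plus the logarithm of the number of discrete model choices. Without a shared seed, uniform stability is impossible, but we give a deterministic learner which is accurate and asymptotically stable under each distribution. The results are statistical, and the procedures are not designed to be fast.
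\end{abstract}

\section{Introduction}\label{sec:intro}

Rule models are fitted in order to be read. An engineer who is shown a few conditions associated with failures will act on the conditions themselves, and not only on the resulting predictions. It is then a serious defect if another sample from the same process produces different conditions, even equally predictive ones. This behavior is common among selection procedures \citep{breiman1996}, and \citet{yu2013} argues that conclusions which do not survive a perturbation of the data should not be trusted. Accordingly, \citet{benard2021} require an interpretable model to be simple, stable, and predictive at once.

Their algorithm, SIRUS, rests on a change of coordinates. A cut is recorded through its quantile level, as in ``$X^{(1)}$ is below its fourth decile'', instead of its numerical threshold. Two analysts never compute the same threshold. They can nevertheless select the same level, and their regions then almost coincide. With this device, \citet{benard2021} prove that the selected list converges, for a fixed grid, a regular input density, and a selection threshold outside an exceptional set. Accuracy is assessed by experiments.

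This leaves open how far the three requirements are compatible. A fixed grid has an approximation error which does not vanish. More importantly, the device is one-dimensional. Suppose that $X^{(1)}$ is uniform, that $Y$ is an independent fair coin, and that $X^{(2)}=aX^{(1)}+\tau Y$ with $\tau$ very small. One oblique cut predicts $Y$ perfectly, whereas quantile cuts along finitely many preset directions, none of slope $a$, are useless in the limit $\tau\to0$. Rounding the coefficients fails for the same reason. Yet cuts on several variables are a natural way of shortening rule lists \citep{behzadimanesh2026}. Averaging many fitted models stabilizes predictions, but the average is no longer short. The difficulty is therefore to choose \emph{one} model among many nearly optimal ones, in such a way that an analyst holding other data makes almost the same choice.

We solve this problem for every tame family of cuts, which includes every family given by a fixed formula in $+$, $\times$, $\exp$, and $<$. The principle is to describe a cut by the mass it takes from regions of lower dimension, which are themselves described in this way. For a line in the plane, such a description could begin as follows.
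\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
The observations lying below the line and
\begin{itemize}\itemsep0pt
\item to the left of the median of $X^{(1)}$ make up $15\%$ of the data;
\item to the right of the median of $X^{(1)}$ make up $35\%$ of the data.
\end{itemize}
\end{minipage}}
\end{center}
No coefficient appears, so the description can be read on any sample. We prove that a polylogarithmic number of statements of this kind, chosen adaptively and at random, isolate a nearly optimal model, and that two samples lead to the same statements down to a precision close to the sampling error.

The outcome is the trade-off between accuracy and stability, up to logarithmic factors. Consider a fixed nontrivial class of classifiers built from tame cuts, and an excess risk $\varepsilon\le1/8$ which is at least a constant times $\sqrt{\log n/n}$. When $b$ observations are redrawn and the random seed is kept, the smallest achievable worst-case structural change is of order
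\[
\frac{\sqrt b}{\varepsilon n}.
\]
This is already the rate for deciding on which side of $1/2$ the bias of a coin lies. Thus, keeping the model in its simple form, with real parameters and without any assumption on the distribution, changes none of the exponents of $b$, $\varepsilon$, and $n$.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:algo} presents the framework and the algorithm. Section~\ref{sec:theory} states the guarantees, the lower bound, and the results which need no seed. Section~\ref{sec:conclusion} discusses the limitations. The main proofs are in the appendices.

\section{Related Work}\label{sec:related}

The stability theorems for SIRUS, in classification \citep{benard2021} and regression \citep{benard2021b}, concern a fixed finite set of symbolic rules and provide no rate. Finite-sample bounds for bagged selection from a finite set of features are given by \citet{sun2026}. \citet{hara2023} design decision trees with a small average sensitivity to the deletion of observations, and \citet{kumabe2023} study randomized graph algorithms whose output is Lipschitz in the input. Our Theorem~\ref{thm:select} is a statement of the latter kind for a continuum of candidates.

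The convention of comparing two runs with a common seed comes from replicable learning \citep{impagliazzo2022}, where the two outputs must be identical. Finite classes can be learned in this sense, but thresholds on the real line cannot \citep{alon2019,bun2023}. Some tolerance on the position of the cuts is thus unavoidable.

The closest work is that of \citet{hopkins2025}, who allow the two classifiers to differ on a set of small probability. For general classes of finite Vapnik--Chervonenkis (VC) dimension, their agnostic learners are improper: the output need not belong to the class. They obtain proper learners in the realizable case, and in the agnostic case for thresholds on the line. They also prove that a shared seed is necessary, and a lower bound for independent samples of the order of Theorem~\ref{thm:lower} below. \citet{zhang2026} finds the optimal sample size for agreement at a fixed query on countable domains. His learner is improper in general, and he gives proper ones for classes of VC dimension one and for the class of all subsets of a finite set. Our learner is proper and agnostic for all tame families, and it stabilizes each cut in addition to the prediction.

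Several ingredients are borrowed. Eliminating one coordinate at a time is the principle of cylindrical decomposition \citep{collins1975} and of the transformation of \citet{rosenblatt1952}. We replace the conditional distribution functions of the latter, which cannot be estimated without assumptions, by their integrals over suitable projections. \citet{beimel2019} use an induction on coordinates to learn halfspaces privately over a finite grid. Random halving of a set of candidates goes back to \citet{valiant1986}, and stabilizing a minimum by exponential noise to \citet{kalai2005}. O-minimality was applied to neural networks by \citet{macintyre1993}. Finally, multivariate ranks such as those of \citet{hallin2021} are attached to points, whereas those of Theorem~\ref{thm:ranks} are attached to cuts.

\section{Shadow Selection Algorithm}\label{sec:algo}

We observe a sample $\Dn$ of $n\ge2$ independent copies of a pair $(\bX,Y)\in\R^p\times\{0,1\}$, whose distribution is arbitrary.

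\paragraph{Tame cuts.}
A nonempty family $\cH=\{h_w\}$ of subsets of $\R^s$, $s\ge1$, indexed by a finite-dimensional real parameter $w$, is \emph{tame} if the set $\{(x,w):x\in h_w\}$ is definable in an o-minimal expansion of the real field. By the theorem of \citet{wilkie1996}, this holds whenever membership is expressed by a first-order formula involving real constants, $+$, $\times$, $\exp$, and $<$. Examples are halfspaces, ellipsoids, polynomial inequalities of bounded degree, and the decision regions of a ReLU or sigmoid network of fixed architecture. We only use the following facts; see \citet[Chapters 1, 3, 5, and 6]{dries1998} and \citet{laskowski1992}.
\begin{enumerate}\itemsep0pt
\item[(F1)] Definable sets are closed under Boolean operations, products, and projections.
\item[(F2)] The members of a definable family of subsets of $\R$ are unions of a uniformly bounded number of intervals, points included.
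\item[(F3)] A definable family has finite VC dimension.
\item[(F4)] Definable sets are Borel, and an element can be chosen definably in each nonempty member of a definable family.
\end{enumerate}

\paragraph{Rule models.}
Fix $L\ge1$. A \emph{skeleton} $\sigma$ consists of $L$ tuples $J_1,\dots,J_L\in\{1,\dots,p\}^s$ and a map $\varphi:\{0,1\}^L\to[0,1]$. Let $\Sigma$ be a finite set of skeletons. A \emph{model} is a pair $f=(\sigma,\bh)\in\Sigma\times\cH^L$, and it predicts
\[
f(\bx)=\varphi\big(\one_{\bx^{(J_1)}\in h_1},\dots,\one_{\bx^{(J_L)}\in h_L}\big).
\]
Given any loss $\ell:[0,1]\times\{0,1\}\to[0,1]$, we write $R(f)=\E[\ell(f(\bX),Y)]$ for the risk, $R_n$ for the empirical risk, and $R^\star=\inf_fR(f)$. The size of the class is measured by
\[
\Gamma=L\log n+\log|\Sigma|.
\]
For example, consider averages of $k$ if-then-else rules with $d$ cuts each and with outputs in $\{0,1/n,\dots,1\}$. Then $L=kd$ and $\log|\Sigma|\le kds\log p+2k\log(n+1)$. For $s=1$, these models have the form used by SIRUS, except that the outputs are fitted jointly. Trees and decision lists are also covered. A single network classifier corresponds to $L=1$ and $s=p$.

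\paragraph{Stability.}
We set $\dist(f,f')=1$ if the skeletons of $f$ and $f'$ differ, and otherwise
\[
\dist(f,f')=\frac1L\sum_{l=1}^L\P\big(\bX^{(J_l)}\in h_l\sd h'_l\big).
\]
Close models therefore have the same variables, the same logical structure, the same outputs, and nearly the same cuts. In the example above, say that two rules match if they have the same variables and outputs, and if their regions differ by a set of probability at most $\gamma\le1$. By Markov's inequality, the proportion of matched rules is at least $1-d\,\dist(f,f')/\gamma$. This proportion is the counterpart of the Dice--S{\o}rensen index used for SIRUS.

\paragraph{Shadows.}
Starting from $\cH_s=\cH$, we define tame families $\cH_j$ of subsets of $\R^j$ by downward induction. Let $j\ge1$, $h\in\cH_j$, and $y\in\R^{j-1}$. Partition $\R\cup\{+\infty\}$ into the maximal intervals on which $t\mapsto\one_{(y,t)\in h}$ is constant, where $+\infty$ counts as lying outside $h$. Let $c_h(y,t)$ be the number of these intervals lying strictly to the right of the one containing $t$. Then $c_h(y,\cdot)$ is nonincreasing, and
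\begin{equation}\label{eq:parity}
(y,t)\in h\iff c_h(y,t)\text{ is odd}.
\end{equation}
For $i\ge1$, put $h^{[i]}=\{c_h\ge i\}$. By (F1) and (F2), these sets form definable families and are empty beyond some value of $i$. For $j\ge2$, let $\cH_{j-1}$ be the family of \emph{shadows}, that is, of projections on $\R^{j-1}$ of the sets $h^{[i]}\setminus\tilde h^{[i]}$, for $h,\tilde h\in\cH_j$ and $i\ge1$. It is again tame. Finally, let $\cH_0=\{\emptyset,\R^0\}$, which contains the shadows for $j=1$. We fix an integer $K\ge1$ bounding all functions $c_h$ at all levels.

A subset of $\R^j$ is identified with the cylinder above it in $\R^s$. Let $\cC$ consist of the sets $h^{[i]}\cap g$, for $1\le j\le s$, $1\le i\le K$, $h\in\cH_j$, $g\in\cH_{j-1}$, together with the sets $h\sd\tilde h$, for $h,\tilde h\in\cH$. By (F3), $\cC$ has finite VC dimension. For probability measures on $\R^s$, we put
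\[
\|\nu-\nu'\|_\cC=\sup_{B\in\cC}|\nu(B)-\nu'(B)|.
\]

\paragraph{Configurations and windows.}
A \emph{configuration} $\mu=(\mu_1,\dots,\mu_L)$ consists of the empirical measures of $L$ lists of at most $n$ points of $\R^s$. Set operations on $L$-tuples are performed componentwise, and
\[
\mu(\bh)=\frac1L\sum_{l=1}^L\mu_l(h_l),\qquad d_\mu(\bh,\tilde\bh)=\mu(\bh\sd\tilde\bh),\qquad\delta(\mu,\mu')=\max_l\|\mu_l-\mu'_l\|_\cC.
\]
The \emph{trace} of $\bh\in\cH_j^L$ records, for each $l$, which points of the $l$-th list belong to $h_l$. Its \emph{profile} records the values of $c_{h_l}$ at these points. For $j=0$, the profile is the trace. By \eqref{eq:parity}, the profile always determines the trace. By (F3) and Sauer's lemma, there are at most $(n+1)^{VL}$ profiles at each level, where $V\ge1$ depends only on $\cH$.

A \emph{window} of level $j$ is a function $G:\cH_j^L\to\R$ which depends only on the profile and satisfies $\min G\le0$. It represents a set of candidates with a blurred boundary, lying between $\{G\le0\}$ and $\{G\le1\}$.

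Throughout, $m=\lceil C_0L\log n\rceil$ and $M=52Km$, where $C_0$ depends only on $\cH$ and is large enough that
\begin{equation}\label{eq:m}
2^m\ge n(n+1)^{VL}\qquad\text{and}\qquad e^m\ge5mn^2M^{2s}.
\end{equation}

\paragraph{Noisy minimum.}
Let $v$ be a real function on a finite set, and let $(E_a)$ be independent standard exponential variables. The \emph{noisy minimum} of $v$ with parameter $m$ is the element $a$ minimizing $v(a)-\min(E_a,m)/m$, with ties broken in a fixed order. It always satisfies $v(a)\le\min v+1$.

\paragraph{Isolation.}
Algorithm~\ref{alg:isolate} turns a window into a narrower one, of diameter at most $r$. In each round, it looks for a shadow $\bg$ such that $\mu(\bh^{[i]}\cap\bg)$ takes well-separated values on the current candidates. It isolates such a shadow by a recursive call. It then keeps either the candidates with a high value or those with a low value, at random. Lemma~\ref{lem:isolate} shows that the algorithm is well defined.

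\begin{algorithm}[t]
\caption{$\Iso_j(\mu,G,r)$, for a window $G$ of level $j$}\label{alg:isolate}
If $j=0$, take the noisy minimum of $G$ over $\cH_0^L$, and return the function equal to $0$ there and to $2$ elsewhere.

\smallskip
If $j\ge1$, set $\lambda=2r/M$, $r_-=\lambda/(10m)$, and $G_0=5mG$. For $k=0,\dots,m-1$:
\begin{enumerate}
\item For $1\le i\le K$, each integer $a\in[0,1/\lambda]$, and $\bg\in\cH_{j-1}^L$, put
\begin{align*}
T_{i,\bg}(\bh)&=\mu(\bh^{[i]}\cap\bg)/\lambda,\\
W_{i,a}(\bg)&=\max_{\zeta=\pm1}\ \min_{\bh\in\cH_j^L}\ \max\big\{G_k(\bh)-1,\ 6m-\zeta\,(T_{i,\bg}(\bh)-a)\big\}.
\end{align*}
\item Give each option $(i,a)$ the score $\min_\bg W_{i,a}(\bg)$, and an extra option \texttt{stop} the score $2$. Take the noisy minimum. If it is \texttt{stop}, return $G_k$.
\item Otherwise, for the selected $(i,a)$, compute $U=\Iso_{j-1}(\mu,W_{i,a}-3,r_-)$ and
\[
T(\bh)=\int_0^1\max\{T_{i,\bg}(\bh):U(\bg)\le\theta\}\,d\theta.
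\]
\item Draw a uniform sign $\zeta$, and set $G_{k+1}=\max\{G_k,\ 6m-\zeta\,(T-a)\}-5$.
\end{enumerate}
If no round has stopped, return the function equal to $0$ on the lexicographically first profile minimizing $G$ and to $2$ elsewhere.
\end{algorithm}

\paragraph{Cut selection.}
Let $F:\cH^L\to\R$ be a criterion depending only on the trace, and let $\varepsilon>0$. Put $r_t=(5m)^{-t}$, and let $\bar t$ be the first integer such that $r_{\bar t}\le1/n$. \emph{Shadow selection} computes
\[
G^{(0)}=\frac{F-\min F}{\varepsilon},\qquad G^{(t)}=\Iso_s\big(\mu,G^{(t-1)},r_t\big),\quad t=1,\dots,\bar t,
\]
and returns a tuple $\hat\bh$ such that $G^{(\bar t)}(\hat\bh)\le0$.

\paragraph{Model selection.}
Given $\Dn$ and $\varepsilon$, the skeleton $\hat\sigma$ is the noisy minimum of $\sigma\mapsto(2/\varepsilon)\min_\bh R_n(\sigma,\bh)$, with parameter $\log(n|\Sigma|)$ in place of $m$. We then run shadow selection with criterion $R_n(\hat\sigma,\cdot)$ and tolerance $\varepsilon/2$, where $\mu_l$ is the empirical measure of the variables $J_l$ of $\hat\sigma$. The output is $\hat f_n=(\hat\sigma,\hat\bh)$.

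Each random step, identified by its position in the recursion, uses its own independent variables. Their collection is the \emph{seed}, and it is independent of the data. The procedure only handles finite tables indexed by the profiles that occur. By (F4), the set of these profiles, as well as the conversion of the final profile into parameters, can be taken to be Borel functions of the sample.

\section{Theoretical Analysis of Stability}\label{sec:theory}

In this section, $\cH$ is a tame family of subsets of $\R^s$, and $C$ denotes constants depending only on $\cH$.

\paragraph{Stability of the cut selection.}
The minimizer of a nonconvex criterion can jump under an arbitrarily small perturbation. Our first result states that an approximate minimizer can be made Lipschitz on average over the seed, up to an additive term of order $1/n$. It involves no sampling model, and it applies to any criterion, such as an empirical risk or a decrease in impurity.

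\begin{theorem}\label{thm:select}
Shadow selection always returns $\hat\bh$ such that $F(\hat\bh)\le\min F+\varepsilon$. If it is run with the same seed and the same $\varepsilon$ on two inputs $(\mu,F)$ and $(\mu',F')$, the outputs satisfy
\[
\E\big[d_\mu(\hat\bh,\hat\bh')\big]\le C(L\log n)^{3s+3}\Big(\frac{\|F-F'\|_\infty}{\varepsilon}+\delta(\mu,\mu')+\frac1n\Big).
\]
\end{theorem}

\paragraph{Accuracy and stability of the model.}
For $1\le b\le n$, let $\Dn'$ be obtained from $\Dn$ by replacing $b$ observations, chosen uniformly at random, by fresh independent ones. The case $b=n$ is that of independent samples. The case $b=n/9$ compares two training sets of a $10$-fold cross-validation. Let $\hat f'_n$ be the model fitted on $\Dn'$ with the same seed as $\hat f_n$.

\begin{theorem}\label{thm:main}
For every distribution of $(\bX,Y)$, every $\varepsilon\in(0,1]$, and every $b\in\{1,\dots,n\}$,
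\[
\E[R(\hat f_n)]-R^\star\le\varepsilon+C\sqrt{\frac\Gamma n}
\qquad\text{and}\qquad
\E\big[\dist(\hat f_n,\hat f'_n)\big]\le C\,\Gamma^{3s+4}\,\frac{\sqrt b}{\varepsilon n}.
\]
\end{theorem}

No density, margin, or uniqueness of the optimum is assumed, and the learner does not depend on $b$. For rule lists, the number $p$ of inputs enters only through $\log p$. For a fixed class and $\varepsilon=\Gamma^{3s+5}/\sqrt n$, the excess risk is $n^{-1/2}$ up to logarithms, while the instability tends to zero uniformly over all distributions.

\paragraph{Optimality.}
The dependence on $b$, $\varepsilon$, and $n$ cannot be improved, apart from logarithms. The proof is the coin argument of \citet{impagliazzo2022} and \citet{hopkins2025}, adapted to partial resampling.

\begin{theorem}\label{thm:lower}
Assume that all models take values in $\{0,1\}$, that two of them disagree at some point, and that $\ell$ is the misclassification loss. Let $0<\varepsilon\le1/8$. Consider any seeded learner with outputs in $\Sigma\times\cH^L$ whose expected excess risk is at most $\varepsilon$ under every distribution. Then there is a distribution such that, for all $b\in\{1,\dots,n\}$,
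\[
\E\big[\dist(\hat f_n,\hat f'_n)\big]\ge\frac1{128L\sqrt{\log n}}\,\frac{\sqrt b}{\varepsilon n}.
\]
Moreover, under some distribution, two runs with independent samples and independent seeds are at expected distance at least $1/(2L)$.
\end{theorem}

\paragraph{Stability without a seed.}
The definition of \citet{benard2021} uses two fully independent runs. By Theorem~\ref{thm:lower}, no accurate classifier is stable in this sense uniformly over distributions. Stability can nevertheless be obtained for each distribution. The tool is a deterministic analogue of the distribution function for tame cuts.

\begin{theorem}\label{thm:ranks}
There is a compact metric space $(\cM,\varrho)$, depending only on $K$ and $s$, and, for each probability measure $\nu$ on $\R^s$, a map $\Phi_\nu:\cH\to\cM$, such that for all $\nu,\nu'$ and all $h,\tilde h\in\cH$,
\[
\varrho\big(\Phi_\nu(h),\Phi_{\nu'}(h)\big)\le\|\nu-\nu'\|_\cC
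\qquad\text{and}\qquad
\nu(h\sd\tilde h)\le(4K)^s\,\varrho\big(\Phi_\nu(h),\Phi_\nu(\tilde h)\big).
\]
\end{theorem}

The \emph{rank} $\Phi_\nu(h)$ is thus estimable at rate $n^{-1/2}$, uniformly in $h$ and $\nu$, and it determines the cut in a Lipschitz manner. For a threshold $h=(-\infty,t)$, it amounts to the quantile level $\nu(h)$. A finite net of $\cM$, which is fixed before any data are seen, plays the role of the set of quantile indices in SIRUS.

\begin{corollary}\label{cor:seedless}
Fix $\Sigma$, $L$, and $\cH$. There is a deterministic learner $\tilde f_n$ such that, for every distribution of $(\bX,Y)$,
\[
\E[R(\tilde f_n)]-R^\star\le\frac{\log n}{\sqrt n}+C\sqrt{\frac\Gamma n},
\]
and the outputs on two independent samples satisfy $\dist(\tilde f_n,\tilde f'_n)\to0$ almost surely.
\end{corollary}

\paragraph{Proofs.}
Theorems~\ref{thm:select} to~\ref{thm:ranks} are proved in Appendices~\ref{app:select} to~\ref{app:ranks}. We outline the first proof here, and then prove the corollary in full.

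\begin{proof}[Sketch of proof of Theorem~\ref{thm:select}]
Half-lines are nested. Consequently, two distant cuts take different masses from one of their shadows, with only a constant loss (Lemma~\ref{lem:shadow}). A window of large diameter can therefore be split into two nonempty parts, and a random choice between them halves the expected number of profiles. This explains why $m$ rounds suffice.

The main obstacle is that each round depends on the previous ones. If the gap between the two runs doubled at each round, we would lose a power of $n$. Three features prevent this. First, the threshold $a$ is discrete, so that with high probability it carries no error at all. Second, constraints are combined by a maximum, so that their errors do not add up. Third, the shadow is isolated at a finer resolution and averaged over its blurred boundary, which contracts the error inherited from the earlier rounds. Finally, the two runs first separate at resolution $r$ with a probability of order at most $1/r$ times the size of the perturbation. Their outputs are then at distance of order $r$, so that all resolutions contribute equally.
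\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:seedless}]
Equip $\mathcal N=\Sigma\times\cM^L$ with the maximum of the discrete metric and of the $L$ metrics $\varrho$, still denoted by $\varrho$. For a model $f$, let $\Psi(f)\in\mathcal N$ consist of its skeleton and of the ranks of its cuts $h_l$ under the laws of $\bX^{(J_l)}$. Define $\Psi_n(f)$ in the same way from the empirical laws. Put
\[
S(u)=\inf_f\{R(f)+\varrho(\Psi(f),u)\},\qquad S_n(u)=\min_f\{R_n(f)+\varrho(\Psi_n(f),u)\}.
\]
The minimum is attained because the empirical rank of a cut depends only on its profile, as is clear from Appendix~\ref{app:ranks}. Both functions are $1$-Lipschitz on the compact space $\mathcal N$, with respective minima $R^\star$ and $\min R_n$. Let $\tau_n=\log n/\sqrt n$. By Theorem~\ref{thm:ranks}, the VC inequality, and the Borel--Cantelli lemma, almost surely
\[
\|S_n-S\|_\infty=O\big(\sqrt{\log n/n}\big)=o(\tau_n).
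\]
Fix a continuous map $\pi$ from the Cantor set onto $\mathcal N$, and define
\[
z_n=\min\{z:S_n(\pi(z))\le\min R_n+\tau_n\},\qquad z^\star=\min\{z:S(\pi(z))=R^\star\}.
\]
Let $\tilde f_n$ attain $S_n(\pi(z_n))$. Then $R_n(\tilde f_n)\le\min R_n+\tau_n$, which gives the risk bound as in Appendix~\ref{app:main}. Also, $\varrho(\Psi_n(\tilde f_n),\pi(z_n))\le\tau_n$.

Almost surely, $z_n\le z^\star$ for large $n$, and every limit point $z$ of $(z_n)$ satisfies $S(\pi(z))=R^\star$. Hence $z_n\to z^\star$, and $\Psi(\tilde f_n)$ converges to the nonrandom point $\pi(z^\star)$. The same holds for $\Psi(\tilde f'_n)$. The second inequality of Theorem~\ref{thm:ranks} concludes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Simplicity, stability, and predictivity are compatible for all rule models built from tame cuts, whatever the distribution. With a shared seed, and for a fixed nontrivial class of classifiers, the best worst-case structural stability at excess risk $\varepsilon$ is $\sqrt b/(\varepsilon n)$ up to logarithms, in the range of $\varepsilon$ given in the introduction. Without a seed, stability holds asymptotically under each distribution. The part of SIRUS which generalizes is the description of a cut by masses instead of coefficients.

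Two limitations remain. The exponent $3s+4$ is large, and the constants depend on the formula defining the cuts. The bounds are thus polynomial in the number of cuts and polylogarithmic in $p$, but they are not polynomial in the number $s$ of variables per cut. In addition, the algorithm enumerates profiles, and we have not implemented it. A natural next step is to replace this enumeration by a greedy or forest-based search, starting with cuts on two variables.

\appendix

\section{Proof of Theorem~\ref{thm:select}}\label{app:select}

We state three lemmas, deduce the theorem, and prove the lemmas in Subsection~\ref{app:lemmas}. A prime always refers to the second run, which uses the same seed as the first. We write $\delta=\delta(\mu,\mu')$.

\begin{lemma}\label{lem:shadow}
Let $1\le j\le s$ and $\bh,\tilde\bh\in\cH_j^L$, and let $\mu$ be any $L$-tuple of probability measures on $\R^s$. There exist $1\le i\le K$ and $\bg\in\cH_{j-1}^L$ such that
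\[
\big|\mu(\bh^{[i]}\cap\bg)-\mu(\tilde\bh^{[i]}\cap\bg)\big|\ge\frac{d_\mu(\bh,\tilde\bh)}{2K}.
\]
\end{lemma}

\begin{lemma}\label{lem:noisy}
Let $m>0$, and let $v,v'$ be functions on a set with at most $e^m/n$ elements. Their noisy minima with parameter $m$, computed from the same exponential variables, differ with probability at most $2m\|v-v'\|_\infty+1/n$.
\end{lemma}

\begin{lemma}\label{lem:isolate}
Let $0\le j\le s$ and $nM^{2j}e^{-m}\le r\le1$. Let $G$ be a window of level $j$ for $\mu$, and let $G^+=\Iso_j(\mu,G,r)$.
\begin{enumerate}
\item[(a)] For every seed, $G^+$ is a window, $\{G^+\le1\}\subset\{G\le1\}$, and the $d_\mu$-diameter of $\{G^+\le1\}$ is at most $r$.
\item[(b)] Let $(\mu',G')$ be a second input, with output $G'^+$, and let
\[
\alpha\ge\max\big\{\|G-G'\|_\infty,\ M^j\delta/r,\ 1/n\big\}.
\]
Then $\|G^+-G'^+\|_\infty\le5m\alpha$ with probability at least $1-M^{2j+1}\alpha$.
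\end{enumerate}
\end{lemma}

\subsection{Proof of the theorem}

By \eqref{eq:m}, we have $\bar t\le m$ and $r_{\bar t}\ge1/(5mn)\ge nM^{2s}e^{-m}$. Lemma~\ref{lem:isolate} therefore applies at every stage. By part (a), $\hat\bh$ belongs to $\{G^{(t)}\le1\}$ for all $t\le\bar t$. For $t=0$, this is the inequality $F(\hat\bh)\le\min F+\varepsilon$.

Now put
\[
\alpha=\max\big\{2\|F-F'\|_\infty/\varepsilon,\ 5mM^s\delta,\ 1/n\big\}.
\]
We claim that
\begin{equation}\label{eq:claim}
\E[d_\mu(\hat\bh,\hat\bh')]\le13mM^{2s+1}\alpha.
\end{equation}
This implies the theorem, because $13m\le M\le CL\log n$ and
\[
\alpha\le M^{s+1}\big(\|F-F'\|_\infty/\varepsilon+\delta+1/n\big).
\]

To prove \eqref{eq:claim}, we may assume $\alpha\le1$. Let $t^\star$ be the largest $t\le\bar t$ such that $r_t\ge\alpha$. Either $t^\star=\bar t$ and $r_{t^\star}\le1/n\le\alpha$, or $r_{t^\star+1}<\alpha$. In both cases, $r_{t^\star}\le5m\alpha$.

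Let $\mathcal E_t$ be the event that $\|G^{(u)}-G'^{(u)}\|_\infty\le\alpha/r_u$ for all $u\le t$. The event $\mathcal E_0$ always holds. On $\mathcal E_{t-1}$, and conditionally on the earlier stages, Lemma~\ref{lem:isolate}(b) applies to stage $t$ with $\alpha/r_{t-1}$ in place of $\alpha$. Indeed, $\alpha/r_{t-1}=\alpha/(5mr_t)\ge M^s\delta/r_t$. Hence
\[
\P(\mathcal E_{t-1}\setminus\mathcal E_t)\le M^{2s+1}\alpha/r_{t-1}.
\]

Suppose that $\mathcal E_t$ holds for some $1\le t\le t^\star$, and take $\bh_0$ such that $G^{(t)}(\bh_0)\le0$. Then $G'^{(t)}(\bh_0)\le\alpha/r_t\le1$. Lemma~\ref{lem:isolate}(a) gives $d_\mu(\hat\bh,\bh_0)\le r_t$ and $d_{\mu'}(\hat\bh',\bh_0)\le r_t$. Since $\cC$ contains the symmetric differences of cuts,
\[
d_\mu(\hat\bh,\hat\bh')\le2r_t+\delta.
\]
This inequality is trivially true for $t=0$. Splitting according to the first $t\le t^\star$ at which $\mathcal E_t$ fails, we obtain
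\[
\E[d_\mu(\hat\bh,\hat\bh')]\le\delta+2r_{t^\star}+\sum_{t=1}^{t^\star}2r_{t-1}\frac{M^{2s+1}\alpha}{r_{t-1}}\le\big(1+10m+2mM^{2s+1}\big)\alpha,
\]
which proves \eqref{eq:claim}.\qed

\subsection{Proofs of intermediate lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:shadow}]
By \eqref{eq:parity}, a point of $h_l\sd\tilde h_l$ satisfies $c_{h_l}\ne c_{\tilde h_l}$. Therefore
\[
d_\mu(\bh,\tilde\bh)\le\sum_{i=1}^K\Big(\mu(\bh^{[i]}\setminus\tilde\bh^{[i]})+\mu(\tilde\bh^{[i]}\setminus\bh^{[i]})\Big).
\]
Exchanging $\bh$ and $\tilde\bh$ if necessary, some $i$ satisfies $\mu(\bh^{[i]}\setminus\tilde\bh^{[i]})\ge d_\mu(\bh,\tilde\bh)/(2K)$. Let $g_l\in\cH_{j-1}$ be the shadow of $h_l^{[i]}\setminus\tilde h_l^{[i]}$.

Above any $y\in\R^{j-1}$, the fibers of $h_l^{[i]}$ and $\tilde h_l^{[i]}$ are downward closed subsets of $\R$, so one contains the other. If $y\in g_l$, the first is not contained in the second, and hence contains it. If $y\notin g_l$, the fiber of $h_l^{[i]}\setminus\tilde h_l^{[i]}$ is empty. It follows that
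\[
\mu(\bh^{[i]}\setminus\tilde\bh^{[i]})=\mu(\bh^{[i]}\cap\bg)-\mu(\tilde\bh^{[i]}\cap\bg).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noisy}]
With probability at least $1-1/n$, no $E_a$ exceeds $m$, and the truncation has no effect. Put $Z_a=E_a-mv(a)$ and $Z_{-a}=\max_{a'\ne a}Z_{a'}$. For $x\ge0$ and every real $z$, the exponential law satisfies $\P(Z_a>z+x)\ge e^{-x}\P(Z_a>z)$. By independence,
\[
\P(\exists a:Z_a>Z_{-a}+x)=\sum_a\P(Z_a>Z_{-a}+x)\ge e^{-x}\sum_a\P(Z_a>Z_{-a})=e^{-x}\ge1-x.
\]
For $x=2m\|v-v'\|_\infty$, an option which leads by more than $x$ under $v$ also leads under $v'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
We use induction on $j$. For $j=0$, the set $\cH_0^L$ has $2^L\le e^m/n$ elements, with distinct traces. The selected element satisfies $G\le\min G+1\le1$, which proves (a). By Lemma~\ref{lem:noisy}, the two outputs are equal except with probability $2m\alpha+1/n\le M\alpha$, which proves (b).

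Let $j\ge1$. We have $r_-=r/(5mM)\ge r/M^2$, so that $r_-$ is admissible at level $j-1$. The number of options in step~2 is at most
\[
K(1/\lambda+1)+1\le3K/\lambda\le M^2/r\le e^m/n,
\]
so that Lemma~\ref{lem:noisy} applies to this step.

\paragraph{Each $G_k$ is a window.}
This is clear for $k=0$. Suppose that $G_k$ is a window and that round $k$ selects $(i,a)$. The score of this option is at most that of \texttt{stop} plus one, so $\min W_{i,a}\le3$. Since $W_{i,a}(\bg)$ depends only on the trace of $\bg$, the function $W_{i,a}-3$ is a window of level $j-1$.

By induction, $U$ is a window, so the maximum defining $T$ is over a nonempty set. Moreover, $\{U\le1\}$ has diameter at most $r_-$, whence
\begin{equation}\label{eq:osc}
|T_{i,\bg}(\bh)-T_{i,\tilde\bg}(\bh)|\le\frac{r_-}{\lambda}=\frac1{10m}\qquad\text{for all }\bh\text{ and all }\bg,\tilde\bg\in\{U\le1\}.
\end{equation}
Fix $\bg\in\{U\le1\}$. Then $\|T-T_{i,\bg}\|_\infty\le1$, and $W_{i,a}(\bg)\le4$ by the induction hypothesis. For either sign $\zeta$, the definition of $W_{i,a}$ provides $\bh$ such that $G_k(\bh)\le5$ and $6m-\zeta(T_{i,\bg}(\bh)-a)\le4$. This $\bh$ satisfies $G_{k+1}(\bh)\le0$. Since $T$ depends only on the profile, $G_{k+1}$ is a window.

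\paragraph{Proof of (a).}
If no round stops, the claim is immediate. Suppose that round $k\le m-1$ stops, so that $G^+=G_k$. We have $G_k\ge5mG-5k$. Thus $G_k\le1$ implies $G\le1$.

Since \texttt{stop} was selected, every score is at least $1$. Assume that $\bh,\tilde\bh\in\{G_k\le1\}$ are at distance greater than $r$. By Lemma~\ref{lem:shadow}, after exchanging them if necessary, there are $i$ and $\bg$ such that
\[
T_{i,\bg}(\bh)-T_{i,\bg}(\tilde\bh)>\frac r{2K\lambda}=13m\ge12m+1.
\]
There is thus an integer $a$ with $T_{i,\bg}(\tilde\bh)+6m\le a\le T_{i,\bg}(\bh)-6m$, and it lies in $[0,1/\lambda]$. Using $\bh$ for $\zeta=1$ and $\tilde\bh$ for $\zeta=-1$ gives $W_{i,a}(\bg)\le0$, a contradiction.

\paragraph{Some round stops with probability at least $1-1/n$.}
For $0\le k\le m$, let $N_k$ be the number of profiles in $\{G_k\le5(m-k)\}$ if $G_k$ is computed, and let $N_k=0$ otherwise. By step~4,
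\[
\{G_{k+1}\le5(m-k-1)\}\subset\{G_k\le5(m-k)\}\cap\{\zeta(T-a)\ge m\}.
\]
The sets on the right-hand side are disjoint for the two values of $\zeta$, and $\zeta$ is drawn after $T$ and $a$ have been determined. Hence $\E[N_{k+1}]\le\E[N_k]/2$. If no round stops, then $N_m\ge1$, because $G_m$ is a window. By \eqref{eq:m}, this has probability at most $2^{-m}(n+1)^{VL}\le1/n$.

\paragraph{Proof of (b).}
Put $A=5m\alpha$ and $\beta=5mA$. We may assume $\beta\le1$, since otherwise $M^{2j+1}\alpha>1$. By the definition of $\cC$, for all $i$ and $\bg$,
\begin{equation}\label{eq:test}
\|T_{i,\bg}-T'_{i,\bg}\|_\infty\le\frac\delta\lambda=\frac{M\delta}{2r}\le\frac A2.
\end{equation}
Say that the runs are \emph{in step} at round $k$ if both reach this round and $\|G_k-G'_k\|_\infty\le A$. They are in step at round $0$. Suppose that they are in step at round $k$, and condition on the earlier rounds.

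Maxima and minima are $1$-Lipschitz for the uniform norm. Thus \eqref{eq:test} gives $\|W_{i,a}-W'_{i,a}\|_\infty\le A$ for all $(i,a)$. By Lemma~\ref{lem:noisy}, the runs select the same option except with probability $2mA+1/n$. If this option is \texttt{stop}, the outputs are within $A$ of each other, as required.

Suppose that both runs select $(i,a)$, and condition on this choice as well. We have $M^{j-1}\delta/r_-=5mM^j\delta/r\le A$. The induction hypothesis therefore applies with $A$ in place of $\alpha$. Except with probability $M^{2j-1}A$, it yields
\begin{equation}\label{eq:U}
\|U-U'\|_\infty\le\beta.
\end{equation}

We show that \eqref{eq:U} implies $\|T-T'\|_\infty\le A$. Fix $\bh$, and let $\psi$ and $\psi'$ be the integrands defining $T(\bh)$ and $T'(\bh)$. Both are nondecreasing. Since $\{U\le\theta\}\subset\{U'\le\theta+\beta\}$, inequality \eqref{eq:test} gives
\[
\psi(\theta)\le\psi'(\theta+\beta)+A/2\qquad\text{for }0\le\theta\le1-\beta.
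\]
Next, take $\bg_0$ such that $U'(\bg_0)\le0$. Then $U(\bg_0)\le\beta\le1$, and \eqref{eq:osc} and \eqref{eq:test} give
\[
\psi(1)\le T_{i,\bg_0}(\bh)+\frac1{10m}\le\psi'(0)+\frac A2+\frac1{10m}.
\]
Consequently,
\begin{align*}
T(\bh)-T'(\bh)&=\int_0^{1-\beta}\big(\psi(\theta)-\psi'(\theta+\beta)\big)\,d\theta+\int_{1-\beta}^1\psi(\theta)\,d\theta-\int_0^\beta\psi'(\theta)\,d\theta\\
&\le(1-\beta)\frac A2+\beta\Big(\frac A2+\frac1{10m}\Big)=\frac A2+\frac\beta{10m}=A.
\end{align*}
By symmetry, $\|T-T'\|_\infty\le A$. The two runs use the same $a$ and the same $\zeta$, so that $\|G_{k+1}-G'_{k+1}\|_\infty\le A$.

Outside the exceptional events above, the runs thus stay in step until they stop together, unless the first run never stops. The total probability of failure is at most
\begin{align*}
m\Big(2mA+\frac1n+M^{2j-1}A\Big)+\frac1n&\le\big(10m^3+m+5m^2M^{2j-1}+1\big)\alpha\\
&\le17m^2M^{2j-1}\alpha\le M^{2j+1}\alpha.\qedhere
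\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use symmetrization and two classical inequalities \citep[Sections 3 and 5]{boucheron2005}. First, the expected maximum of the absolute values of $N$ Rademacher sums, each with $b$ coefficients in $[-1,1]$, is at most $\sqrt{2b\log(2N)}$. Second, if a family of sets has at most $N$ traces on any $2n$ points, then a distribution $P$ and its empirical measure $P_n$ satisfy
\begin{equation}\label{eq:relative}
\P\big(\exists B:\ P(B)-P_n(B)>x\sqrt{P(B)}\big)\le4Ne^{-nx^2/4}.
\end{equation}
All families below have Borel parametrizations, so that the suprema are universally measurable.

\paragraph{Accuracy.}
The choice of the skeleton and the choice of the cuts each cost at most $\varepsilon/2$. Hence $R_n(\hat f_n)\le\min R_n+\varepsilon$, and
\[
R(\hat f_n)-R^\star\le\varepsilon+2\sup_f|R_n(f)-R(f)|.
\]
On any $2n$ observations, the models produce at most $|\Sigma|(2n+1)^{VL}\le e^{C\Gamma}$ vectors of losses. By symmetrization, the supremum has expectation at most $C\sqrt{\Gamma/n}$.

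\paragraph{Size of the perturbation.}
Let $\mu^\sigma$ and $\mu'^\sigma$ be the configurations associated with the skeleton $\sigma$ in the two samples. Put
\[
Z=\sup_f|R_n(f)-R'_n(f)|,\qquad\bar\delta=\max_\sigma\delta(\mu^\sigma,\mu'^\sigma).
\]
Only the $b$ redrawn indices contribute to these differences. At each of them, exchanging the old and the new observation leaves the joint law unchanged. We may therefore insert independent signs, which turns $nZ$ and $n\bar\delta$ into maxima of absolute values of Rademacher sums with $b$ coefficients in $[-1,1]$. There are at most $|\Sigma|(2n+1)^{VL}$ sums in the first case. There are at most $L|\Sigma|(2n+1)^{V'}$ in the second, where $V'$ is the VC dimension of $\cC$. Hence
\begin{equation}\label{eq:size}
\E[Z]+\E[\bar\delta]\le C\frac{\sqrt{b\Gamma}}n.
\end{equation}

\paragraph{Stability.}
Condition on both samples. By Lemma~\ref{lem:noisy}, the skeletons differ with probability at most $4\log(n|\Sigma|)Z/\varepsilon+1/n$. The variables used to select the cuts are independent of those used to select the skeleton. Thus, given that both runs select $\sigma$, Theorem~\ref{thm:select} bounds the expectation of $d_{\mu^\sigma}(\hat\bh,\hat\bh')$ by
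\[
C\Gamma^{3s+3}\big(2Z/\varepsilon+\bar\delta+1/n\big).
\]

It remains to pass from the empirical distance to $\dist$. Apply \eqref{eq:relative}, with $x^2=C\Gamma/n$, to the sets $\{\bx:\bx^{(J)}\in h\sd\tilde h\}$, where $h,\tilde h\in\cH$ and $J$ occurs in some skeleton. With probability at least $1-1/n$, all of these sets satisfy $P(B)\le P_n(B)+x\sqrt{P(B)}$, and hence $P(B)\le2P_n(B)+x^2$. On this event, if both skeletons equal $\sigma$, then
\[
\dist(\hat f_n,\hat f'_n)\le2d_{\mu^\sigma}(\hat\bh,\hat\bh')+C\Gamma/n.
\]
Combining these bounds with \eqref{eq:size}, and using $\varepsilon\le1\le b$ and $\Gamma\ge\log2$, we obtain
\[
\E\big[\dist(\hat f_n,\hat f'_n)\big]\le C\Gamma^{3s+3}\Big(\frac{\sqrt{b\Gamma}}{\varepsilon n}+\frac1n\Big)\le C\Gamma^{3s+4}\frac{\sqrt b}{\varepsilon n}.
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

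Let $\bx_0$ be a point at which two models disagree. Take $\bX=\bx_0$ almost surely, and let $Y$ be a Bernoulli variable with parameter $\theta$. Put $A=\hat f_n(\bx_0)$, $A'=\hat f'_n(\bx_0)$, and $q(\theta)=\E_\theta[A]$, which is a polynomial in $\theta$. If $A\ne A'$, then either the skeletons differ or some cut differs at $\bx_0$. In both cases, $\dist(\hat f_n,\hat f'_n)\ge1/L$.

At $\theta=1/2\pm2\varepsilon$, the wrong prediction has excess risk $4\varepsilon$, so it is made with probability at most $1/4$. Thus $q$ increases by at least $1/2$ over an interval of length $4\varepsilon$ contained in $[1/4,3/4]$. Fix $\theta$ in this interval such that the derivative satisfies $\dot q(\theta)\ge1/(8\varepsilon)$.

Let $I$ be the set of redrawn indices, and let $S=\sum_{i\in I}(Y_i-\theta)$, computed from the first sample. Given $I$, the variable $A'$ is independent of $S$, so that $\E[A'S]=0$. Since $I$ is uniform, differentiating the likelihood gives
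\[
\E[(A-A')S]=\frac bn\,\E\Big[A\sum_{i=1}^n(Y_i-\theta)\Big]=\frac bn\,\theta(1-\theta)\,\dot q(\theta)\ge\frac{3b}{128\varepsilon n}.
\]
Put $x=\sqrt{3b\log n}$. Hoeffding's inequality gives $\P(|S|>x)\le2n^{-6}$, and $|S|\le b$. Since $n\ge2$ and $\varepsilon\le1/8$,
\[
\E[(A-A')S]\le x\,\P(A\ne A')+\frac{2b}{n^6}\le x\,\P(A\ne A')+\frac b{128\varepsilon n}.
\]
Therefore $\P(A\ne A')\ge b/(64\varepsilon nx)$, which proves the first claim.

For the second claim, choose $\theta$ such that $q(\theta)=1/2$, which is possible by continuity. Two fully independent runs then disagree at $\bx_0$ with probability $1/2$.\qed

\section{Proof of Theorem~\ref{thm:ranks}}\label{app:ranks}

Products of metric spaces carry the maximum metric, and all metrics are denoted by $\varrho$. Let $\cM_0=\{0,1\}$. For $j\ge1$, let $\cM_j$ be the space of $K$-tuples of nonempty closed subsets of $\cM_{j-1}\times[0,1]$, with the Hausdorff distance on each component. By induction, $\cM_j$ is compact. Define $\Phi_\nu^0(g)=\one_{g\ne\emptyset}$ on $\cH_0$ and, for $h\in\cH_j$,
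\[
\Phi_\nu^j(h)=\Big(\overline{\big\{\big(\Phi_\nu^{j-1}(g),\ \nu(h^{[i]}\cap g)\big):g\in\cH_{j-1}\big\}}\Big)_{1\le i\le K}.
\]
We prove both inequalities at level $j$, with the constant $(4K)^j$, by induction. They are clear for $j=0$.

For the first inequality, match the points indexed by the same $g$ in $\Phi_\nu^j(h)$ and $\Phi_{\nu'}^j(h)$. Their first coordinates are within $\|\nu-\nu'\|_\cC$ of each other by induction. So are their second coordinates, by the definition of $\cC$.

For the second inequality, let $\eta>\varrho(\Phi_\nu^j(h),\Phi_\nu^j(\tilde h))$, and let $i$ and $g$ be given by Lemma~\ref{lem:shadow} with $L=1$. By the definition of the Hausdorff distance, there is $\tilde g\in\cH_{j-1}$ such that
\[
\varrho\big(\Phi_\nu^{j-1}(g),\Phi_\nu^{j-1}(\tilde g)\big)\le\eta\qquad\text{and}\qquad\big|\nu(h^{[i]}\cap g)-\nu(\tilde h^{[i]}\cap\tilde g)\big|\le\eta.
\]
By induction, $\nu(g\sd\tilde g)\le(4K)^{j-1}\eta$. Therefore
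\[
\nu(h\sd\tilde h)\le2K\,\big|\nu(h^{[i]}\cap g)-\nu(\tilde h^{[i]}\cap g)\big|\le2K\big(1+(4K)^{j-1}\big)\eta\le(4K)^j\eta.
\]
Letting $\eta$ decrease to the distance between the two ranks completes the induction. The theorem follows with $\cM=\cM_s$ and $\Phi_\nu=\Phi_\nu^s$.\qed

\end{document}
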